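\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Qbar}{\overline{\mathbb Q}}
\DeclareMathOperator{\size}{size}

\title{Number Parsing Without Fallback in Infinitely Many Formats\\ of Nearly Quadratic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mushtak and Lemire (2023) verified by computer that 128-bit powers of five suffice to parse any 64-bit decimal significand into a double-precision number. We consider formats of growing size, in which the decimal and binary significands total $N$ bits and the decimal exponent is at most $E$ in absolute value. For $E=N^{1+\delta}$, known bounds guarantee that powers of $O(N\log N)$ bits suffice. For $0\le\delta<1$ and $\eta>0$, we prove that powers of $C(\eta)N$ bits handle every input, at every exponent, for a set of $N$ of lower logarithmic density at least $1-\delta-\eta$. When $E\le N^{1+o(1)}$, powers of $(1+\varepsilon)N$ bits suffice for a set of $N$ of logarithmic density one. We do not cover every $N$, nor ranges $E\ge N^2$.

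The proof rests on a new form of Roth's lemma in which the required degree ratios do not depend on the number of variables. It also removes the factor $\log\log g$ from the bound on the number of large exceptions to Roth's theorem for an algebraic number of degree $g$.
\end{abstract}

\section{Introduction}

A number parser receives a decimal significand $w$ and an exponent $q$, and it must round $w\times10^q$ to a binary floating-point number. Powers of two only move the binary point, so the task is to find the leading bits of $w\times5^q$. Fast parsers read a truncated value of $5^q$ from a table~\cite{lemire}. The truncation can change the answer when the product is very close to a rounding boundary, and the usual protection is a fallback to big-integer arithmetic.

Mushtak and Lemire~\cite{ml} showed that this protection is not needed for 64-bit decimal significands, 128-bit table entries and the two common IEEE formats. They examine one continued fraction per exponent, so a new format requires a new computation. We would like to know whether narrow tables keep working as formats grow.

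Algorithm~\ref{alg} is the multiplication step of such a parser, with arbitrary widths and no fallback. Let $\alpha_q$ be $5^q$ scaled by a power of two into $[2^{t-1},2^t)$. The table holds $T[q]=\lfloor\alpha_q\rfloor$. We add one to the entry so that exact products need no separate treatment. The algorithm is \emph{correct} on an input if it returns $\lfloor v\alpha_q/G\rfloor$ and its flag tells whether $v\alpha_q/G$ is an integer. With $s=p+2$, these two outputs determine the correctly rounded $p$-bit significand in every rounding mode.

\begin{algorithm}[ht]
\caption{Leading bits of $w\times10^q$ from a table of $t$-bit powers of five.}\label{alg}
\begin{algorithmic}[1]
\Require widths $n,s\ge1$ and $t>s$; integers $w\in[1,2^n)$ and $q\in[-E,E]$
\State $v\gets w$ shifted left into $[2^{n-1},2^n)$
\State $G\gets2^{n+t-s}$
\State $z\gets v\times(T[q]+1)$
\State \Return $\lfloor z/G\rfloor$ and the flag ``$z\bmod G\le v$''
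\end{algorithmic}
\end{algorithm}

Put $N=n+s$. The 64-bit parser of~\cite{ml} has $N=64+55$, $E=342$ and $t=128$. A counting heuristic suggests that $t$ should be close to $N+\log_2E$ in general. Given $\nu>1$, we say that $N$ is \emph{safe} for $(\nu,E)$ if Algorithm~\ref{alg} is correct on all its inputs whenever $n+s=N$ and $t\ge\nu N+1$.

One very hard input can spoil a whole interval $[N,cN]$, so we measure sets of integers on a logarithmic scale. The upper and lower \emph{logarithmic densities} of a set $S$ are the upper and lower limits of $\frac1{\ln X}\sum_{N\in S,\,N\le X}\frac1N$ as $X\to\infty$. Define
\[
\kappa(1+\varepsilon)=\frac{80}{\varepsilon^2}\ln\frac{16}{\varepsilon}\quad(0<\varepsilon\le1),
\qquad
\kappa(\nu)=\frac{\ln(20\nu)}{\ln(\nu/7)}\quad(\nu\ge14).
\]

\begin{theorem}\label{thm:main}
Let $1<\nu\le2$ or $\nu\ge14$. Let $\delta\ge0$ and $E(N)\le N^{1+\delta+o(1)}$. The integers $N$ that are not safe for $(\nu,E(N))$ have upper logarithmic density at most $\kappa(\nu)\delta$.
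\end{theorem}

Taking $\delta=0$, we find that $(1+\varepsilon)N$ bits suffice for a set of $N$ of logarithmic density one. Since $\kappa(\nu)\to1$ as $\nu\to\infty$, we also find that a linear width suffices for a set of positive lower logarithmic density whenever $\delta<1$. Table~\ref{tab} compares these statements with what was known.

\begin{table}[ht]
\centering
\begin{tabular}{llll}\toprule
range $E$ & width $t$ & values of $N$ covered & source\\\midrule
$O(N)$ & $(1+\varepsilon)N$ & all large $N$ & \cite{ridout}\\
$N^{O(1)}$ & $O(N\log N)$ & all $N$ & \cite{waldschmidt}\\
$N^{1+o(1)}$ & $(1+\varepsilon)N$ & density $1$ & Theorem~\ref{thm:main}\\
$N^{1+\delta}$, $\delta<1$ & $C(\eta)N$ & lower density $\ge1-\delta-\eta$ & Theorem~\ref{thm:main}\\\bottomrule
\end{tabular}
\caption{Widths at which no input needs a fallback. Densities are logarithmic, and $\varepsilon,\eta>0$ are arbitrary.}\label{tab}
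\end{table}

We expect every large $N$ to be safe for any fixed $\nu>1$ and any polynomial range, but we do not prove it. The IEEE binary formats of up to 256 bits have $E<N^2$ when $n$ is the storage width. However, the IEEE rule for wider formats makes $E$ grow like $N^4$, and there our theorem says nothing. It is also asymptotic, so an individual format must still be checked by computation.

\section{Related Work}

The parsers of Clinger~\cite{clinger} and Gay~\cite{gay} settle hard inputs with big integers. Hack~\cite{hack} related the precision needed to avoid them to the partial quotients of ratios of powers of two and five. Adams~\cite{adams}, for printing, and Mushtak and Lemire~\cite{ml}, for parsing, certified specific tables by computation.

Two kinds of results apply to formats of unbounded size. Lower bounds for linear forms in logarithms~\cite[Chapter~9]{waldschmidt} give $t=O(N\log(2+E/N))$. Ridout's theorem~\cite{ridout} gives $t=(1+\varepsilon)N$ for large $N$ when $E/N$ is bounded. Its quantitative forms~\cite{be,ef}, used recently by Stephan~\cite{stephan}, bound the number of exceptional scales by a power of $E/N$. They therefore give a density statement only while $E/N$ is at most a power of $\log N$. Our bound is proportional to $\log(E/N)$. The recent optimal approximation exponents for $\pi$ and for logarithms~\cite{openai,chudnovsky} concern fixed numbers, whereas our problem involves the logarithm of a varying $N$-bit fraction.

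We follow Roth's method~\cite{roth}, with two changes. First, we confine the auxiliary polynomial to one thin slab of monomials, chosen by the pigeonhole principle. Second, we sharpen Roth's lemma. Evertse~\cite{evertse95} derived a strong form of that lemma from Faltings' product theorem~\cite{faltings}. In $m$ variables, it needs degree ratios that grow with $m$, and it loses a factor of at least $m^m$ in the heights. With these losses our argument would not reach any range $N^{1+\delta}$ with $\delta>0$.

Our proof keeps Faltings' comparison of two coordinate projections of a subvariety. It adds an idea from Demailly's self-intersection inequality~\cite{demailly} (see also~\cite{eln}): when a subvariety is cut out one equation at a time, the earlier equations vanish on it to higher order. The height estimate comes from Mart\'inez and Sombra~\cite{ms}.

\section{Heights and Isolated Zeros}

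We write $\log$ for the base-2 logarithm and $h$ for the absolute Weil height in base~2. Thus $h(a/c)=\log\max(|a|,|c|)$ for a reduced fraction. The length $L(P)$ of a polynomial is the sum of the absolute values of its coefficients.

Fix positive integers $d_1,\dots,d_m$ and put $D=\sum_jd_j$. For a multi-index $a$, let $\|a\|=\sum_ja_j/d_j$ and $P_a=\partial^aP/a!$. The \emph{index} of $P\ne0$ at a point $x$ is the least $\|a\|$ with $P_a(x)\ne0$. If $P$ has integer coefficients and degree at most $d_j$ in $X_j$, then so does $P_a$, and
\begin{equation}\label{eq:length}
\sum_aL(P_a)\le2^DL(P).
\end{equation}

We use Siegel's lemma in the following form~\cite[Lemma~2.9.1]{bg}. A homogeneous linear system with $u$ unknowns, at most $u/2$ equations, and integer coefficients bounded by $B\ge1$ has a non-zero integer solution bounded by $uB$.

The \emph{multiplicity} of an isolated common zero of $k$ polynomials in $k$ variables is the dimension of the local ring modulo these polynomials. We need two standard facts.

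\begin{enumerate}
\item[(M1)] If the polynomials vanish at the point to orders at least $e_1,\dots,e_k$, then the multiplicity is at least $e_1\cdots e_k$~\cite[Corollary~12.4]{fulton}.

\item[(M2)] Let $Z$ be an irreducible component, of codimension $k$, of the set $F_1=\dots=F_k=0$ in $(\Qbar^*)^m$. Call $I\subseteq\{1,\dots,m\}$ a \emph{basis} if $(X_j)_{j\in I}$ is a transcendence basis of the function field of $Z$. There are an integer $\mu\ge1$ and a dense open set $Z^\circ\subseteq Z$ with the following property. For every basis $I$ and every $z\in Z^\circ$, fixing $X_j=z_j$ for $j\in I$ leaves a system in $k$ variables with an isolated zero of multiplicity $\mu$ at $z$.
\end{enumerate}

In (M2), $\mu$ is the length of the scheme $F_1=\dots=F_k=0$ at the generic point of $Z$. At a general $z\in Z$, no other component is present and the $X_j-z_j$ with $j\in I$ are local coordinates on $Z$. The scheme is a complete intersection there, hence Cohen--Macaulay, so these functions have colength $\mu$~\cite[Theorems~14.7 and~17.11]{matsumura}.

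Upper bounds come from the Bernstein--Kushnirenko theorem and its arithmetic analogue~\cite[Theorem~2.9 and Corollary~6.8]{ms}.

\begin{theorem}\label{thm:ms}
Let $F_1,\dots,F_k$ be polynomials in $X_1,\dots,X_k$, of degree at most $d_j$ in $X_j$, whose coefficients are algebraic integers. Suppose that each has length at most $2^\lambda$ under every complex embedding. If $z\in(\Qbar^*)^k$ is an isolated common zero of multiplicity $\mu$, then
\[
\mu\le k!\,d_1\cdots d_k
\qquad\text{and}\qquad
\mu\,d_i\,h(z_i)\le k!\,d_1\cdots d_k\,\lambda\quad(1\le i\le k).
\]
\end{theorem}

The cited corollary bounds the canonical height, attached to a polytope $\Delta_0$, of the isolated zeros counted with multiplicity. The bound is a sum of $k$ terms. The $l$th term is the logarithmic length of $F_l$ times the mixed volume of $\Delta_0$ and the Newton polytopes of the other equations. To get the second inequality, take for $\Delta_0$ the unit segment on the $i$th axis. Each mixed volume is then at most $(k-1)!\prod_{j\ne i}d_j$.

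\section{Sharpening Roth's Lemma}

Roth's lemma says that a polynomial with small coefficients and rapidly decreasing degrees cannot have a large index at a point of large height. In the next version, the rate of decrease does not depend on $m$.

\begin{lemma}\label{lem:roth}
Let $0<\theta\le1$ and suppose that $d_{j+1}<\theta d_j$ for $1\le j<m$. Let $P\in\mathbb Z[X_1,\dots,X_m]$ be non-zero, of degree at most $d_j$ in $X_j$, and put
\[
\lambda=\log L(P)+D+m\log D.
\]
If $P$ has index at least $\theta m$ at $x\in(\mathbb Q^*)^m$, then there is a non-empty set $\Lambda\subseteq\{1,\dots,m\}$ such that
\[
d_i\,h(x_i)\le\theta^{-|\Lambda|}\lambda\qquad\text{for all }i\in\Lambda.
\]
\end{lemma}

\begin{proof}
For $1\le l\le m$, let $Y_l\subseteq(\Qbar^*)^m$ be the set where $P$ has index at least $\theta l$. It is the zero set of the $P_a$ with $\|a\|<\theta l$, and it contains $x$. Let $k\ge1$ be the least integer such that $Y_k$ has an irreducible component $Z$ through $x$ of codimension at most $k$. The value $m$ has this property, so $k$ exists.

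\emph{Equations for $Z$.} We construct $F_1,\dots,F_k$ so that, for each $l$, every component through $x$ of $F_1=\dots=F_l=0$ has codimension $l$. Take $F_1=P$. Let $2\le l\le k$. By B\'ezout's inequality, the set $F_1=\dots=F_{l-1}=0$ has at most $D^m$ components through $x$. They have codimension $l-1$, so by the minimality of $k$ none lies in $Y_{l-1}$. Choose on each of them a point outside $Y_{l-1}$.

We look for $F_l=\sum c_aP_a$, summed over $\|a\|<\theta(l-1)$, that vanishes at none of these points. The product of its values there is a non-zero polynomial of degree at most $D^m$ in the $c_a$. Hence we can take integers $0\le c_a\le D^m$, which completes the construction. By~\eqref{eq:length}, $L(F_l)\le2^\lambda$.

At every point of $Z$, the polynomial $P$ has index at least $\theta k$. Therefore
\begin{equation}\label{eq:stairs}
F_l\text{ has index at least }\theta(k-l+1)\text{ on }Z\qquad(1\le l\le k).
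\end{equation}
In particular all the $F_l$ vanish on $Z$. Since $Z$ contains $x$ and has codimension at most $k$, it is a component of their zero set, of codimension exactly $k$. Let $\mu$ and $Z^\circ$ be as in (M2).

\emph{A lower bound for $\mu$.} Take any basis $J$ and any $z\in Z^\circ$, and fix $X_j=z_j$ for $j\in J$. With $e=d_1\cdots d_m$, substitute $X_j=z_j+y_j^{e/d_j}$ for $j\notin J$. This multiplies the multiplicity by $\prod_{j\notin J}(e/d_j)$, because the new ring of power series is free of that rank over the old one. By~\eqref{eq:stairs}, $F_l$ now vanishes at $y=0$ to order at least $e\theta(k-l+1)$. From (M1) we get
\begin{equation}\label{eq:lower}
\mu\ge k!\,\theta^k\prod_{j\notin J}d_j.
\end{equation}

\emph{Two bases.} Let $\Lambda$ be the set of $j$ such that $X_j$ is constant on $Z$, and hence equal to $x_j$. In the function field of $Z$, let $I$ be the set of $j$ such that $X_j$ is transcendental over $\Qbar(X_1,\dots,X_{j-1})$. Let $J$ be the set of $j$ such that $X_j$ is transcendental over $\Qbar(X_{j+1},\dots,X_m)$. Both are bases, and both are disjoint from $\Lambda$. With $r=k-|\Lambda|$, list the indices outside $I\cup\Lambda$ as $i_1<\dots<i_r$, and those outside $J\cup\Lambda$ as $j_1<\dots<j_r$.

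We claim that $j_l<i_l$ for every $l$. The function $X_{i_l}$ is not constant, so it is algebraically independent together with the $X_j$ for $j\in I$, $j>i_l$. On the other hand, $J\cap[i_l,m]$ indexes a transcendence basis of $\Qbar(X_{i_l},\dots,X_m)$. Thus $[i_l,m]$ contains more elements of $J$ than of $I$. It contains $r-l+1$ of the indices $i_1,\dots,i_r$, so it contains at most $r-l$ of the indices $j_1,\dots,j_r$. This proves the claim.

It follows that $d_{i_l}\le d_{j_l+1}<\theta d_{j_l}$. Multiplying over $l$ and using~\eqref{eq:lower}, we obtain
\begin{equation}\label{eq:lower2}
\mu\ge k!\,\theta^{|\Lambda|}\prod_{j\notin I}d_j,
\qquad\text{with strict inequality if }r\ge1.
\end{equation}

\emph{Conclusion.} The projection of $Z^\circ$ to the coordinates in $I$ contains a dense open set. We can therefore choose $z\in Z^\circ$ such that $z_j$ is a root of unity for each $j\in I$. After we fix these coordinates, the $F_l$ have algebraic integer coefficients and length at most $2^\lambda$ under every embedding. So Theorem~\ref{thm:ms} applies to the variables outside $I$. If $\Lambda$ were empty, then $r=k\ge1$ and its first inequality would contradict~\eqref{eq:lower2}. For $i\in\Lambda$ we have $z_i=x_i$, and its second inequality together with~\eqref{eq:lower2} gives $\theta^{|\Lambda|}d_ih(x_i)\le\lambda$.
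\end{proof}

\section{Ruling Out Near Misses}

Write a positive rational number as $x=2^u5^qa/c$, with $a$, $c$ and $10$ pairwise coprime, and put $\size(x)=\log(ac)$. Given $\nu>1$ and $R\ge1$, we call a positive integer $N$ \emph{$(\nu,R)$-exceptional} if some positive rational $x$ satisfies
\begin{equation}\label{eq:miss}
\size(x)\le N,\qquad h(x)\le RN,\qquad0<|x-1|\le2^{-\nu N}.
\end{equation}
We call $x$ a \emph{near miss} for $N$. Observe that $1/2\le x\le3/2$. We also have $h(x)\ge N$, because $|x-1|\ge2^{-h(x)}$.

\begin{lemma}\label{lem:reduce}
If $N$ is not safe for $(\nu,E)$, then it is $(\nu,2+3E/N)$-exceptional.
\end{lemma}

\begin{proof}
Consider an input on which Algorithm~\ref{alg} fails, and put $y=v\alpha_q$. We have $y<z\le y+v$ and $v<G$. Both outputs are therefore correct if $y$ is a multiple of $G$, or if its distance to every multiple of $G$ exceeds $v$. So $0<|MG-y|\le v$ for some integer $M$. From $v<y<2^{n+t}$ we get $1\le M\le2^s$.

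The number $x=MG/y$ equals $5^{-q}M/w$ times a power of two. Hence $\size(x)\le\log(Mw)\le N$, and $0<|x-1|\le1/\alpha_q\le2^{1-t}\le2^{-\nu N}$. In lowest terms, the numerator or the denominator of $x$ is odd, and so it is at most $2^N5^E$. The other is at most twice as large. Thus $h(x)\le2N+3E$.
\end{proof}

Fix $\nu$ as in Theorem~\ref{thm:main}. We set
\[
(\sigma,A)=
\begin{cases}
(\varepsilon/8,\ e^{-\varepsilon^2/32})&\text{if }\nu=1+\varepsilon\le2,\\
(1,\ 7/\nu)&\text{if }\nu\ge14,
\end{cases}
\qquad\text{and}\qquad\theta=\sigma/\nu.
\]
In both cases $\sigma\le1$, $\theta\le1/14$ and $\theta<A<1$. For every $m\ge1$ we have
\begin{equation}\label{eq:volume}
\operatorname{vol}\Bigl\{u\in[0,1]^m:\ \nu\sum_ju_j\le(\tfrac12+2\sigma)m\Bigr\}\le A^m.
\end{equation}
In the first case the condition forces the mean of the $u_j$ to be at most $\frac12-\frac\varepsilon8$, and Hoeffding's inequality applies. In the second case the set lies in a simplex of volume $(5m/(2\nu))^m/m!\le(5e/(2\nu))^m$.

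The next lemma turns several near misses into a polynomial of large index. The number of near misses that it needs is only logarithmic in their relative height $\rho$.

\begin{lemma}\label{lem:aux}
Let $x_1,\dots,x_m$ be near misses for integers $N_1,\dots,N_m>13/\sigma$. Put $\rho=\max_jh(x_j)/N_j$ and suppose that $24\rho A^m\le\sigma$. Let $U$ be a sufficiently large common multiple of the $N_j$, and put $d_j=U/N_j$. Then there is a non-zero integer polynomial $P$, of degree at most $d_j$ in $X_j$, with $L(P)\le2^{3D}$ and with index at least $\theta m$ at $x=(x_1,\dots,x_m)$.
\end{lemma}

\begin{proof}
\emph{The monomials.} The box $\prod_j[0,d_j]$ contains $W=\prod_j(d_j+1)\le2^D$ integer points $b$. For each prime $\ell$, put
\[
\varphi_\ell(b)=\sum_j(b_j-d_j/2)\log|x_j|_\ell,
\]
where $|\cdot|_\ell$ is the $\ell$-adic absolute value. The reflection $b\mapsto d-b$ changes the sign of every $\varphi_\ell$. So at least $W/2$ points satisfy $\varphi_2+\varphi_5\le0$.

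We have $|\varphi_5|\le\frac12\sum_jd_jh(x_j)\le\rho mU/2$. Cut this range into $\lceil2\rho/\sigma\rceil\le3\rho/\sigma$ intervals of length at most $\sigma mU/2$. By the pigeonhole principle there is a set $B$ of points, with
\[
|B|\ge\frac{\sigma W}{6\rho}\ge4A^mW,
\]
on which $\varphi_2\le-\varphi_5$ and $\varphi_5$ stays in one interval. It follows that
\[
\max_B\varphi_2+\max_B\varphi_5\le\max_B\varphi_5-\min_B\varphi_5\le\sigma mU/2.
\]
For the other primes, $\sum_{\ell\ne2,5}\max_B\varphi_\ell\le\frac12\sum_jd_j\size(x_j)\le mU/2$.

Let $Q$ be an integer polynomial whose exponents lie in $B$, with $Q(x)\ne0$. For every prime $\ell$,
\[
\log|Q(x)|_\ell\le\max_B\varphi_\ell+\tfrac12\sum_jd_j\log|x_j|_\ell.
\]
We sum over $\ell$ and apply the product formula to $Q(x)$ and to each $x_j$. Since $x_j\ge1/2$, we get
\begin{equation}\label{eq:liouville}
\log|Q(x)|\ge-(1+\sigma)mU/2-D/2.
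\end{equation}

\emph{The polynomial.} We look for $P$ with exponents in $B$ such that $P_i(1,\dots,1)=0$ for every $i$ in the box with $\nu\|i\|\le(\frac12+2\sigma)m$. By~\eqref{eq:volume}, the number of these conditions is at most $2A^mW\le|B|/2$ when $U$ is large. Their coefficients $\prod_j\binom{b_j}{i_j}$ are at most $2^D$. Siegel's lemma gives a non-zero $P$ with coefficients at most $2^{2D}$, and so $L(P)\le2^{3D}$.

\emph{The index.} Write $P=\sum_ic_i\prod_j(X_j-1)^{i_j}$. By~\eqref{eq:length}, $\sum_i|c_i|\le2^{4D}$. Let $a$ be a point of the box with $\|a\|<\theta m$. If $c_i\ne0$ and $i_j\ge a_j$ for all $j$, then
\[
\prod_j|x_j-1|^{i_j-a_j}\le2^{-\nu U(\|i\|-\|a\|)}\le2^{-(1/2+\sigma)mU}.
\]
Differentiation contributes a factor of at most $2^D$, and $x^a\le2^D$. The polynomial $Q=X^aP_a$ therefore satisfies
\[
|Q(x)|\le2^{6D-(1/2+\sigma)mU}.
\]
It has integer coefficients and its exponents lie in $B$. If $Q(x)\ne0$, then~\eqref{eq:liouville} gives $\sigma mU\le13D$. But $N_j>13/\sigma$ implies $13D<\sigma mU$. Hence $P_a(x)=0$.
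\end{proof}

We now compare Lemmas~\ref{lem:roth} and~\ref{lem:aux}. For a given $R$, put
\[
K=\left\lceil\frac{\ln(24R/\sigma)}{\ln(1/A)}\right\rceil,
\qquad
N_0=\frac{240}{\sigma A}\Bigl(\frac A\theta\Bigr)^K.
\]

\begin{lemma}\label{lem:chain}
There are no $(\nu,R)$-exceptional integers $N_1,\dots,N_K$ with $N_1\ge N_0$ and $N_{j+1}>N_j/\theta$ for $1\le j<K$.
\end{lemma}

\begin{proof}
Suppose that there are. Choose near misses $x_j$ and put $\rho_j=h(x_j)/N_j\in[1,R]$. Call a non-empty set $S\subseteq\{1,\dots,K\}$ \emph{sufficient} if $24\rho_jA^{|S|}\le\sigma$ for all $j\in S$. The whole set is sufficient, by the choice of $K$. Let $S$ be a sufficient set of least cardinality $m$.

Apply Lemma~\ref{lem:aux} to the near misses indexed by $S$. The degrees $d_j=U/N_j$ decrease as Lemma~\ref{lem:roth} requires, and their sum satisfies $D\le2U/N_0$. For large $U$ we have $m\log D\le D$, so $\lambda\le5D\le10U/N_0$. Since $d_ih(x_i)=U\rho_i$, Lemma~\ref{lem:roth} gives a non-empty $\Lambda\subseteq S$ with $\rho_i\le10\,\theta^{-|\Lambda|}/N_0$ for $i\in\Lambda$. Because $A>\theta$, it follows that
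\[
24\rho_iA^{|\Lambda|-1}\le\frac{240}{AN_0}\Bigl(\frac A\theta\Bigr)^{|\Lambda|}\le\sigma\qquad(i\in\Lambda).
\]
If $|\Lambda|=1$, this contradicts $\rho_i\ge1\ge\sigma$. Otherwise, removing one element from $\Lambda$ leaves a sufficient set smaller than $S$, which is again a contradiction.
\end{proof}

It remains to count. Let $N_1$ be the least exceptional integer that is at least $N_0$, and let $N_{j+1}$ be the least one greater than $N_j/\theta$. By Lemma~\ref{lem:chain}, this sequence has at most $K-1$ terms. Every exceptional integer is less than $N_0$ or lies in one of the intervals $[N_j,N_j/\theta]$. The sum of the reciprocals of the exceptional integers is thus at most
\[
1+\ln N_0+(K-1)\Bigl(1+\ln\frac1\theta\Bigr)
=1+\ln\frac{240}{\sigma\theta}+(K-1)\Bigl(1+\ln\frac A{\theta^2}\Bigr).
\]
Here $K-1\le\ln(24R/\sigma)/\ln(1/A)$. For $\nu=1+\varepsilon\le2$ we have $1/\theta\le16/\varepsilon$, so
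\[
\frac{1+\ln(A/\theta^2)}{\ln(1/A)}\le\frac{32}{\varepsilon^2}\Bigl(1+2\ln\frac{16}\varepsilon\Bigr)\le\kappa(\nu).
\]
For $\nu\ge14$ the same ratio equals $\ln(7e\nu)/\ln(\nu/7)\le\kappa(\nu)$. This establishes the following uniform version of Ridout's theorem for approximations to $1$.

\begin{proposition}\label{prop}
Let $1<\nu\le2$ or $\nu\ge14$. There is a constant $c(\nu)$ such that, for every $R\ge1$,
\[
\sum_{N\ (\nu,R)\text{-exceptional}}\frac1N\le\kappa(\nu)\ln R+c(\nu).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta'>\delta$. There is a constant $C$ such that $2+3E(N)/N\le CX^{\delta'}$ whenever $N\le X$. By Lemma~\ref{lem:reduce}, every $N\le X$ that is not safe is $(\nu,CX^{\delta'})$-exceptional. By Proposition~\ref{prop}, the reciprocals of these $N$ add up to at most $\kappa(\nu)\delta'\ln X+O(1)$. Divide by $\ln X$, let $X\to\infty$, and then let $\delta'\to\delta$.
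\end{proof}

\section{Counting the Exceptions to Roth's Theorem}

Lemma~\ref{lem:roth} also applies to Roth's original problem. Let $\xi$ be a real algebraic number of degree $g$, let $0<\varepsilon\le1$, and consider the rational solutions of
\begin{equation}\label{eq:roth}
|\xi-x|\le2^{-(2+\varepsilon)h(x)},\qquad h(x)\ge\max(h(\xi),1).
\end{equation}
The best bound we know for their number is $2^{25}\varepsilon^{-3}\ln(2g)\ln(\varepsilon^{-1}\ln(2g))$~\cite[Theorem~1.1]{evertse10}. We can remove the degree from the last factor.

\begin{corollary}
The number of solutions of~\eqref{eq:roth} is $O(\varepsilon^{-3}\ln(2/\varepsilon)\ln(2g))$, with an absolute implied constant.
\end{corollary}

\begin{proof}
Use the parameters $\sigma,A,\theta$ attached to $\nu=1+\varepsilon/4$. Put
\[
m=\left\lceil\frac{\ln(4g)}{\ln(1/A)}\right\rceil=O(\varepsilon^{-2}\ln(2g)),
\qquad
N_0=Cg\,(1+h(\xi))\,\sigma^{-1}\theta^{-m},
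\]
where $C$ is a large absolute constant. To a solution $x$ we attach $N=\lceil2h(x)\rceil$. If $N\ge6/\varepsilon$, then $|\xi-x|\le2^{-\nu N}$ and $N/3\le h(x)\le N/2$. Suppose that there are solutions $x_1,\dots,x_m$ with $N_1\ge N_0$ and $N_{j+1}>N_j/\theta$. Take $d_j=U/N_j$ for a large common multiple $U$, so that $D\le2U/N_0$.

Use all $W$ monomials of the box, and impose the vanishing conditions of Lemma~\ref{lem:aux} at $(\xi,\dots,\xi)$. There are at most $2A^mW\le W/(2g)$ equations, with coefficients in $\mathbb Q(\xi)$. With this ratio, the relative Siegel lemma~\cite[Theorem~2.9.19]{bg} gives a non-zero solution in rational integers whose height is at most the largest Euclidean height of an equation. That logarithmic height is at most $(2+h(\xi))D$, so $\log L(P)\le(3+h(\xi))D$.

Expand $P$ at $(\xi,\dots,\xi)$ as in Lemma~\ref{lem:aux}, using $\log(1+|\xi|)\le1+gh(\xi)$. For $\|a\|<\theta m$ we get
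\[
|P_a(x_1,\dots,x_m)|\le2^{(5+2gh(\xi))D-(1/2+\sigma)mU}<2^{-mU/2}.
\]
This rational number has denominator at most $2^{\sum_jd_jh(x_j)}\le2^{mU/2}$, so it is zero. By Lemma~\ref{lem:roth}, some $i$ satisfies
\[
U/3\le d_ih(x_i)\le\theta^{-m}(5+h(\xi))\,2U/N_0,
\]
which is false for large $C$.

Hence the heights $h(x)$ of all solutions lie in $[\max(h(\xi),1),N_0]$ or in at most $m-1$ further intervals, each with endpoints in ratio at most $2/\theta$. These intervals can be covered by $O(\varepsilon^{-1}(m\ln(1/\theta)+\ln g))$ intervals $[y,(1+\varepsilon/2)y)$ with $y\ge1$. Each of the latter accounts for at most two solutions, by the gap principle~\cite[Proposition~1.3]{evertse10}. Since $1/\theta\le64/\varepsilon$, the bound follows.
\end{proof}

\end{document}
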